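\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{frontmatter}

\title{Denjoy--Carleman Criteria for Admissible Variations on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how smooth the variations in the fundamental lemma of the nabla
calculus of variations can be required to be, on a compact time scale with
left-dense maximum $b$. For a log-convex sequence $M$ of moderate growth, the
lemma holds with variations of Carleman class $M$, flat at both endpoints, if
and only if every left neighborhood of $b$ contains an increasing sequence
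$(t_j)$ with $M_n\prod_{j\le n}(t_j-t_{j-1})\ge\delta^n$ for some $\delta>0$
and all $n$. Necessity follows from a lower bound, with an absolute constant,
for the derivatives of admissible variations. On Ahlfors $d$-regular time
scales no growth restriction is needed, and the criterion is
$\sum(M_{n-1}/M_n)^d<\infty$. In particular, Gevrey variations suffice on the
Cantor set exactly when their index exceeds $\log3/\log2$.
\end{abstract}

\end{frontmatter}


\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP1,BP2} treats derivatives and
differences as one operation, defined on any closed set of real numbers.
Variational problems in this setting were studied in \cite{Bohner,HZ} for the
delta derivative and in \cite{ABL} for the nabla derivative. The supply of test
functions soon proved to be a delicate point. Ferreira and Torres
\cite[\S3.3]{FT:remarks} observed that the usual polynomial bump need not be
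even of class $C^1$ in the time scale sense. Martins and Torres avoided bumps by
using an antiderivative as the variation:

\begin{theorem}[{\cite[Lemma~14]{MT}}]
\label{thm:MT}
Let $f$ be continuous on a time scale interval $[a,b]$. If
$\int_a^b f\eta^\nabla\,\nabla t=0$ for every $\eta\in C^1$ with
$\eta(a)=\eta(b)=0$, then $f$ is constant on $[a,b]_\kappa$.
\end{theorem}

In the same paper they treat problems of order $r$, with variations of class
$C^{2r}$ whose derivatives of order less than $r$ vanish at both limits of
integration. For $r>1$ they impose, as in \cite{FT:higher}, a condition $(H)$
on the time scale, namely $\rho(t)=a_1t+a_0$. Later work gave: (i) a
higher-order Euler--Lagrange equation in integral form on arbitrary time
scales, for piecewise $C^r_{\rm rd}$ functions \cite{FMT}; (ii) the sharp
condition on the time scale for differentiating the first-order nonshifted
equation \cite{Bourdin}. In all these results the variations have a fixed
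finite smoothness.

On a real interval one smooth class of variations serves for all orders, and it
is known exactly how small this class can be made.

\begin{theorem}[Denjoy--Carleman, see {\cite[\S1.3]{Hormander}}]
\label{thm:DC}
Let $M_n=m_1\cdots m_n$, where $1\le m_1\le m_2\le\cdots$. There is a nonzero
function $\eta$ on a compact real interval, with all derivatives vanishing at
the endpoints and with $|\eta^{(n)}|\le AK^nM_n$ for some $A,K$ and all $n$, if
and only if $\sum 1/m_n<\infty$.
\end{theorem}

Our goal is to find how far the class of variations of \cite{MT} can be reduced
on a compact time scale with left-dense maximum $b$. Infinitely nabla
differentiable variations, flat at both endpoints, always suffice
(Lemma~\ref{lem:density}). The size of their derivatives, however, is
constrained by the time scale. We prove that if an admissible variation $\eta$
of order $r$ does not vanish at $t_0$, then there are points
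$t_0<t_1<\cdots<t_r$ of the time scale such that
\[
\|\eta^{\nabla^n}\|_\infty\ \ge\
\frac{|\eta(t_0)|}{1300^{\,n}\,(t_1-t_0)\cdots(t_n-t_{n-1})},
\qquad n=1,\dots,r .
\]
We then show that this is the only obstruction for Carleman classes of moderate
growth, that is, with $\sup m_{2n}/m_n<\infty$. These include all Gevrey
classes. The result is a necessary and sufficient condition for the fundamental
lemma to hold with such variations (Theorem~\ref{thm:main}).

The growth restriction is used only for sufficiency. We remove it on Ahlfors
regular time scales, on time scales having positive measure in every
neighborhood of $b$, and on the $q$-scale accumulating at $b$. We do not claim
that it can be removed in general. On a $d$-regular time scale the series in
Theorem~\ref{thm:DC} is replaced by $\sum m_n^{-d}$. On the $q$-scale, which
satisfies $(H)$, no Gevrey class contains a nonzero flat variation.

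To our knowledge no criterion of this kind was known for general time scales.
The closest work that we know is the following. Real-variable proofs of
Theorem~\ref{thm:DC} were given by Bang \cite{Bang} and Cohen \cite{Cohen}; see
\cite{NSV} for quantitative forms. Our lower bound rests on repeated
integration, in that tradition. The classical bumps are infinite convolutions
\cite{Hormander}, which are not available on a time scale. We alternate
smoothing and truncation instead. Rogers, Strichartz and Teplyaev \cite{RST}
used such an alternation, with the heat semigroup, to construct smooth bumps
for Laplacians on fractals. Finally, the Carleman classes on closed sets that
appear in extension theory \cite{Rainer} are defined by ordinary derivatives,
and behave differently: on the Cantor set they contain all locally constant
functions.

Section~\ref{sec:pre} contains the function spaces and a smoothing operator.
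The results are in Section~\ref{sec:main}: the lower bound in
\S\ref{sub:lower}, the fundamental lemma in \S\ref{sub:fl}, and the explicit
criteria in \S\ref{sub:ex}.


\section{Preliminary results}
\label{sec:pre}

We refer to \cite{BP1,BP2,MT} for the nabla calculus. Throughout, $\T$ is a
compact time scale with $a=\min\T<b=\max\T$. Intervals are understood to be
intersected with $\T$ unless we say otherwise. The backward jump operator is
$\rho$, we write $f^\rho=f\circ\rho$ and $\nu(t)=t-\rho(t)$, and $\T_\kappa$ is
$\T$ with $a$ removed if $a$ is right-scattered.

Let $\mu$ be the nabla measure \cite{Guseinov}: Lebesgue measure on $\T$ plus
an atom of mass $\nu(t)$ at each left-scattered $t$. Then
$\mu((s,t])=t-s$ for $s\le t$ in $\T$, and nabla integrals are integrals with
respect to $\mu$. The spaces $L^1$ and $L^\infty$, and relations between their
elements, refer to $\mu$. Put
\[
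Ig(t)=\int_{(a,t]}g\,d\mu,\qquad g\in L^1 .
\]
The operator $I$ is injective. If $g$ is continuous, then $Ig$ has nabla
derivative $g$ on $\T_\kappa$. Extending a Lipschitz function $f$ affinely over
the gaps of $\T$ shows that $f=f(a)+If^\nabla$ with $f^\nabla\in L^\infty$. The
product rule $(fg)^\nabla=f^\nabla g+f^\rho g^\nabla$ holds $\mu$-almost
everywhere for Lipschitz $f$ and $g$.

For $\eta=I^ng$ we write $\eta^{\nabla^j}=I^{n-j}g$, $0\le j\le n$. The
derivatives of order less than $n$ are thus continuous and equal to zero at
$a$. We use the spaces
\[
B^n=I^nL^\infty,\qquad
W^r_0=\{\eta\in I^rL^1:\ \eta^{\nabla^i}(b)=0\ \text{for}\ 0\le i<r\},\qquad
\D=\bigcap_{r\ge1}W_0^r .
\]
The space $W_0^r$ is complete under $\|\eta\|_r=\|\eta^{\nabla^r}\|_{L^1}$, and
this norm controls $\|\eta^{\nabla^i}\|_\infty$ for $i<r$.

\begin{remark}
Our point $a$ is the lower limit of integration in problem (P) of \cite{MT}.
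Restricted to $[a,b]$, the admissible variations of that problem belong to
$W_0^r$. Conversely, an element of $\D$, extended by zero to the left, is an
admissible variation of every order.
\end{remark}

\begin{definition}
A \emph{weight} is a sequence $M_0=1$, $M_n=m_1\cdots m_n$, with
$1\le m_1\le m_2\le\cdots$. It has \emph{moderate growth} if there is $G\ge1$
such that $m_{2n}\le Gm_n$ for all $n$. We denote by $\D_M$ the linear space of
those $\eta\in\D$ for which there are $A,K>0$ with
\[
\|\eta^{\nabla^n}\|_\infty\le AK^nM_n,\qquad n\ge0 .
\]
The \emph{Gevrey class of index} $s>0$ corresponds to $m_n=n^s$.
\end{definition}

For a weight of moderate growth,
\begin{equation}
\label{eq:mg}
m_N^{\,n}\le G^{2N}M_n,\qquad 0\le n\le N .
\end{equation}
Indeed, $m_N/m_j\le G^{\lceil\log_2(N/j)\rceil}$ for $j\le N$, and
$\sum_{j\le N}\lceil\log_2(N/j)\rceil=\sum_{i\ge0}\#\{j\ge1:j<2^{-i}N\}\le2N$.

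\begin{lemma}
\label{lem:density}
Let $b$ be left-dense and $n\ge r\ge1$. Each of the following is dense in
$W_0^r$:
\begin{enumerate}
\item the space $W_0^n$;
\item the set of $\zeta\in B^n$ for which there is $t<b$ such that
$\zeta,\zeta^\nabla,\dots,\zeta^{\nabla^n}$ vanish on $(t,b]$;
\item the space $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard fact that a dense subspace of a normed space meets every
closed subspace of finite codimension in a dense subspace of the latter. The
map $\eta\mapsto\eta^{\nabla^r}$ identifies $W_0^r$ with such a closed subspace
of $L^1$.

Since $\mu(\{a,b\})=0$, the Lipschitz functions vanishing at $a$ and $b$ are
dense in $L^1$. Hence $W_0^{r+1}$ is dense in $W_0^r$, and item 1 follows by
induction. The bounded functions $g$ that vanish near $b$ are also dense in
$L^1$. If such a $g$ vanishes on $(t,b]$ and $I^ng\in W_0^n$, then integration
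from $b$ shows that $Ig,\dots,I^ng$ vanish on $[t,b]$. These functions $I^ng$
are dense in $W_0^n$, which gives item 2.

Item 3 is the usual Mittag-Leffler argument. Given $\eta_r\in W_0^r$ and
$\varepsilon>0$, choose $\eta_{k+1}\in W_0^{k+1}$, $k\ge r$, with
$\|\eta_{k+1}-\eta_k\|_j\le2^{-k}\varepsilon$ for all $j\le k$. The limit
belongs to $\D$ and is within $\varepsilon$ of $\eta_r$ in $W_0^r$. \qed
\end{proof}

For $\lambda\ge0$ let $E_\lambda=\exp(Ig_\lambda)$, where
$g_\lambda=\nu^{-1}\log(1+\lambda\nu)$ if $\nu>0$, and $g_\lambda=\lambda$ if
$\nu=0$. This is the usual delta exponential. It is positive, nondecreasing and
Lipschitz, and
\[
E_\lambda^\nabla=\lambda E_\lambda^\rho,\qquad
(1/E_\lambda)^\nabla=-\lambda/E_\lambda .
\]
The first identity and the monotonicity of $g_\lambda$ in $\lambda$ give
\begin{equation}
\label{eq:exp}
1+\lambda(t-s)\le\frac{E_\lambda(t)}{E_\lambda(s)}
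\le\frac{E_{\lambda'}(t)}{E_{\lambda'}(s)},
\qquad s\le t,\quad\lambda\le\lambda' .
\end{equation}
For $\lambda>0$ define
\[
Qv=v+\frac{v^\nabla}{2\lambda},\qquad
Rf=\frac{2\lambda}{E_{2\lambda}}\,I(E_{2\lambda}^\rho f).
\]
The operator $R$ preserves positivity. It is also \emph{causal}: the values of
$Rf$ on $(a,x]$ depend only on those of $f$ on $(a,x]$.

\begin{lemma}
\label{lem:R}
The operator $Q$ maps $B^{n+1}$ bijectively onto $B^n$, with inverse $R$, and
$(Rf)^\nabla=R(f^\nabla)$ for $f\in B^1$. Moreover,
\begin{equation}
\label{eq:Rder}
(R^Nf)^{\nabla^n}=(2\lambda)^n(1-R)^nR^{N-n}f,
\qquad f\in L^\infty,\quad 0\le n\le N,
\end{equation}
and
\begin{equation}
\label{eq:Rbound}
R1\le1,\qquad R(1/E_\lambda)\le2/E_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For Lipschitz $v$ the product rule gives
$(E_{2\lambda}v)^\nabla=2\lambda E_{2\lambda}^\rho\,Qv$. Therefore
\begin{equation}
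\label{eq:RQ}
RQv=v-v(a)/E_{2\lambda}.
\end{equation}
The same identity with $v=Rf$ gives $QRf=f$. So $R$ is the inverse of
$Q:B^1\to L^\infty$, and $(Rf)^\nabla=2\lambda(f-Rf)$. By induction, $R$ maps
$B^n$ into $B^{n+1}$. If $f\in B^1$, then $(Rf)^\nabla\in B^1$, and
differentiating $QRf=f$ gives $(Rf)^\nabla=R(f^\nabla)$. Formula
\eqref{eq:Rder} follows by iteration. For \eqref{eq:Rbound}, take $v=1$ and
$v=2/E_\lambda$ in \eqref{eq:RQ}; in the second case $Qv=1/E_\lambda$. \qed
\end{proof}


\section{Main results}
\label{sec:main}

We compare an analytic property of $\D_M$ with a geometric property of $\T$.

\begin{definition}
A subspace $V\subset\D$ is \emph{sufficient} if every continuous $f$ with
$\int_a^bf\eta^\nabla\,\nabla t=0$ for all $\eta\in V$ is constant on
$\T_\kappa$.
\end{definition}

\begin{definition}
An \emph{$M$-chain} is an infinite sequence $t_0<t_1<\cdots$ in $\T$ whose
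increments $h_j=t_j-t_{j-1}$ satisfy, for some $\delta>0$,
\begin{equation}
\label{eq:chain}
M_n\,h_1\cdots h_n\ge\delta^n,\qquad n\ge1 .
\end{equation}
\end{definition}

\begin{remark}
If $b$ is left-scattered and $\T$ has at least three points, then not even $\D$
is sufficient: take for $f$ the indicator function of $\{b\}$. This is why we
assume that $b$ is left-dense in \S\ref{sub:fl}.
\end{remark}

\begin{remark}
Carleman's inequality \cite[Theorem~334]{HLP} states that
$\sum(h_1\cdots h_n)^{1/n}\le e\sum h_n$. Since $M_n^{1/n}\le m_n$, the
existence of an $M$-chain implies
\begin{equation}
\label{eq:carleman}
\sum_{n\ge1}\frac1{m_n}\le\frac{e(b-a)}{\delta}<\infty .
\end{equation}
\end{remark}

We need two technical lemmas. The first compares the measure of all increasing
$k$-tuples with the product of the increments of a single one. By an interval
of $\T$ we mean a subset containing every point of $\T$ that lies between two
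of its points.

\begin{lemma}
\label{lem:tuple}
Let $J$ be an interval of $\T$, let $k\ge1$, and suppose that
\[
v=\mu^{\otimes k}\{(s_1,\dots,s_k)\in J^k:\ s_1<\cdots<s_k\}>0 .
\]
Then there are $y_1<\cdots<y_k$ in $J$ such that, with $y_0=-\infty$,
\[
v\le(2e)^{3k}\prod_{j=1}^k\mu\bigl(J\cap(y_{j-1},y_j]\bigr).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the restriction of $\mu$ to $J$, regarded as a measure on
$\mathbb R$. In this proof intervals are real intervals. For $h>0$ put
$z_0=-\infty$ and, as long as $\pi((z_{j-1},\infty))>h$, define
\[
z_j=\inf\{z:\ \pi((z_{j-1},z])>h\},\qquad w_j=\pi((z_{j-1},z_j]).
\]
Then $w_j\ge h$, so the process stops after a finite number $N(h)$ of steps.
The complement of $\{z_1,\dots,z_{N(h)}\}$ consists of $N(h)+1$ open intervals,
each of mass at most $h$. Every interval $[z_j,z_j+\varepsilon)$ has positive
mass, and so has $(z_{j-1},z_j]$. Thus $z_j\in\T$, and $J$ has points weakly on
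both sides of $z_j$. Hence $z_j\in J$.

For large $h$ we have $N(h)=0$. Since $v>0$, there are $k$ disjoint intervals
of positive mass. For small $h$ each of them contains some $z_j$, so
$N(h)\ge k$. We may therefore fix $h$ with $N:=N(h)\ge k>N(2h)$.

Of the $N$ intervals $(z_{j-1},z_j]$, at most $N(2h)$ contain a point of the
construction with parameter $2h$. Each complementary interval of that
construction contains at most two of the others. Therefore
\[
N\le N(2h)+2(N(2h)+1)\le3k-1 .
\]
In particular, the mass outside $\{z_1,\dots,z_N\}$ is at most $3kh$. Let $W$
be the product of the $k$ largest numbers $w_j$. Sort the increasing $k$-tuples
according to the set $S$ of indices $j$ for which $z_j$ occurs in the tuple.
Since $\pi(\{z_j\})\le w_j$ and $h\le w_j$, we obtain
\[
v\le\sum_{\substack{S\subset\{1,\dots,N\}\\|S|\le k}}
\frac{(3kh)^{k-|S|}}{(k-|S|)!}\prod_{j\in S}w_j
\le2^Ne^{3k}W\le(2e)^{3k}W .
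\]
Take for $y_1<\cdots<y_k$ the points $z_j$ that correspond to the factors of
$W$. \qed
\end{proof}

The second lemma doubles the order of smoothness of a function, changes it
little to the left of a point $x$, and makes it decay to the right of $x$.

\begin{lemma}
\label{lem:step}
Let $p\ge1$, $\lambda>0$, $x\in\T$ and $\eta\in B^p$. Define
\[
\widehat\eta=R^{2p}\bigl(\mathbf 1_{(a,x]}\,Q^p\eta\bigr)\in B^{2p}.
\]
\begin{enumerate}
\item On $(a,x]$ we have
\begin{align*}
|\widehat\eta^{\,\nabla^n}|&\le\|\eta^{\nabla^n}\|_\infty, &&0\le n\le p,\\
|\widehat\eta^{\,\nabla^n}|&\le(4\lambda)^{n-p}\|\eta^{\nabla^p}\|_\infty,
&&p\le n\le2p,\\
|\widehat\eta^{\,\nabla^n}-\eta^{\nabla^n}|
&\le\frac p{2\lambda}\|\eta^{\nabla^{n+1}}\|_\infty, &&0\le n<p .
\end{align*}
\item If $|\eta^{\nabla^n}|\le Z\lambda^n/E_\lambda$ on $(a,x]$ for
$0\le n\le p$, then
$|\widehat\eta^{\,\nabla^n}|\le54^pZ\lambda^n/E_\lambda$ on all of $\T$ for
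$0\le n\le2p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By causality and \eqref{eq:Rder}, the derivatives of $\widehat\eta$ up to order
$2p$ agree on $(a,x]$ with those of $R^{2p}Q^p\eta=R^p\eta$. These are
$R^p\eta^{\nabla^n}$ for $n\le p$, and
$(2\lambda)^{n-p}(1-R)^{n-p}R^{2p-n}\eta^{\nabla^p}$ for $n\ge p$. By
\eqref{eq:Rbound}, $R$ has norm at most $1$ on $L^\infty$, which gives the
first two bounds. The third follows from $1-R^p=\sum_{i<p}R^i(1-R)$ and from
$(1-R)f=R(f^\nabla)/(2\lambda)$ for $f\in B^1$.

For item 2, the binomial formula gives
$|\mathbf 1_{(a,x]}Q^p\eta|\le(3/2)^pZ/E_\lambda$ on $\T$. In the norm
$\|E_\lambda f\|_\infty$ the operators $R$ and $1-R$ are bounded by $2$ and
$3$, respectively. By \eqref{eq:Rder},
\[
E_\lambda|\widehat\eta^{\,\nabla^n}|
\le(2\lambda)^n3^n2^{2p-n}(3/2)^pZ\le54^pZ\lambda^n . \qed
\]
\end{proof}


\subsection{A lower bound for admissible variations}
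\label{sub:lower}

It is observed in \cite[Remark~12]{MT} that a problem of order $r$ is trivial
when the time scale has too few points. The next theorem is a quantitative form
of that observation. It needs no hypothesis on the compact time scale $\T$.

\begin{theorem}[lower bound]
\label{thm:lower}
Let $\eta\in W_0^r\cap B^r$ and $\eta(t_0)\ne0$. Then there are points
$t_0<t_1<\cdots<t_r$ in $\T$ such that
\begin{equation}
\label{eq:lower}
\|\eta^{\nabla^n}\|_\infty\prod_{j=1}^n(t_j-t_{j-1})
\ge1300^{-n}|\eta(t_0)|
\end{equation}
for all $n=1,\dots,r$. If $\eta\in\D$, there is an infinite increasing sequence
for which \eqref{eq:lower} holds for all $n\ge1$. In particular, for any weight
$M$, every point at which some element of $\D_M$ does not vanish is the first
point of an $M$-chain.
\end{theorem}

\begin{proof}
Since $\eta\ne0$, no $\eta^{\nabla^n}$ is zero. Put
\[
\varepsilon_n=\frac{|\eta(t_0)|}{1300^n\|\eta^{\nabla^n}\|_\infty}.
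\]
For a tuple $s=(s_1,\dots,s_n)$ in $\T$ with $s_0:=t_0<s_1<\cdots<s_n$, write
$\Pi_k(s)=\prod_{j\le k}(s_j-s_{j-1})$. Call $s$ \emph{good} if
$\Pi_k(s)\ge\varepsilon_k$ for $k=1,\dots,n$. The good tuples of a given length
form a compact set, and their initial segments are good.

Suppose that there is no good tuple of length $r$, and let $p\le r$ be the
least length for which there is none. For $1\le n<p$ let $\theta_n$ be the
least last entry of a good tuple of length $n$, and put $\theta_p=+\infty$.
Then $t_0<\theta_1<\cdots<\theta_p$. For $1\le n\le p$ define
\[
\Omega_n=\{s\in\T^n:\ t_0<s_1<\cdots<s_n,\quad
s_j\ge\theta_j\ \text{for}\ j<n,\quad s_n<\theta_n\}.
\]

\emph{Step 1: $\Pi_n(s)<\varepsilon_n$ for all $s\in\Omega_n$.}
Suppose that $\Pi_n(s)\ge\varepsilon_n$. Since $s_n<\theta_n$, the tuple $s$ is
not good. Let $k<n$ be the last index with $\Pi_k(s)<\varepsilon_k$. Replace
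$s_1,\dots,s_k$ by a good tuple ending at $\theta_k\le s_k$. This increases
$\Pi_k$ and does not decrease any later increment. The new tuple is therefore
good. It still ends at $s_n<\theta_n$, which is impossible.

\emph{Step 2: $\mu^{\otimes n}(\Omega_n)\le650^n\varepsilon_n$.}
Divide $(t_0,\theta_n)$ into the intervals $J_0=(t_0,\theta_1)$ and
$J_i=[\theta_i,\theta_{i+1})$, $1\le i<n$. For an increasing tuple in
$(t_0,\theta_n)$, let $k_i$ be the number of its entries in $J_i$. The pattern
$(k_0,\dots,k_{n-1})$ determines whether the tuple belongs to $\Omega_n$, and
there are $\binom{2n-1}{n}\le4^n$ patterns.

Fix a pattern that belongs to $\Omega_n$ and has positive measure. This measure
is the product, over the $i$ with $k_i\ge1$, of the measures of the increasing
$k_i$-tuples in $J_i$. Apply Lemma~\ref{lem:tuple} in each such $J_i$ and
concatenate the resulting points. We get a tuple $s$ with the same pattern, so
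$s\in\Omega_n$. Each increment $s_j-s_{j-1}=\mu((s_{j-1},s_j])$ is at least the
corresponding factor in the lemma. By Step~1, the pattern has measure at most
$(2e)^{3n}\Pi_n(s)<(2e)^{3n}\varepsilon_n$. As $4(2e)^3<650$, the claim
follows.

\emph{Step 3.} The boundary conditions at $b$ give
\[
\eta^{\nabla^i}(s)=-\int_{(s,b]}\eta^{\nabla^{i+1}}\,d\mu,\qquad 0\le i<r .
\]
Apply this to $\eta(t_0)$. Keep the part of the integral where $s_1<\theta_1$,
and apply the formula again to the integrand where $s_1\ge\theta_1$. Continue
in this way. Since $\theta_p=+\infty$, the process ends with
\[
\eta(t_0)=\sum_{n=1}^p(-1)^n\int_{\Omega_n}\eta^{\nabla^n}(s_n)\,
d\mu^{\otimes n}(s).
\]
By Step~2, $|\eta(t_0)|\le|\eta(t_0)|\sum_{n=1}^p2^{-n}<|\eta(t_0)|$, a
contradiction. This proves the first assertion.

If $\eta\in\D$, there are good tuples of every length, and the numbers
$\varepsilon_n$ do not depend on that length. Compactness of $\T^{\mathbb N}$
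gives an infinite sequence all of whose initial segments are good. If
$\eta\in\D_M$, then \eqref{eq:lower} implies \eqref{eq:chain}. \qed
\end{proof}

\begin{remark}
The proof does not use the boundary conditions at $a$. It is thus a statement
about quasianalyticity: it applies to any function whose nabla derivatives
vanish at $b$. Together with \eqref{eq:carleman}, it contains the necessity
part of Theorem~\ref{thm:DC}.
\end{remark}


\subsection{The fundamental lemma with variations of Carleman class}
\label{sub:fl}

For weights of moderate growth the obstruction just found is the only one.

\begin{theorem}[Denjoy--Carleman criterion on time scales]
\label{thm:main}
Let $\T$ be a compact time scale with left-dense maximum $b$, and let $M$ be a
weight of moderate growth. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $t<b$ in $\T$, the interval $[t,b]$ contains an $M$-chain;
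\item[(ii)] $\D_M$ is dense in $W_0^r$ for every $r\ge1$;
\item[(iii)] $\D_M$ is sufficient.
\end{enumerate}
If (i) fails, there is $t<b$ such that every element of $\D_M$ vanishes on
$[t,b]$. This last assertion, and the implications
(ii)$\Rightarrow$(iii)$\Rightarrow$(i), hold for every weight.
\end{theorem}

\begin{proof}
For continuous $f$ the functional $\eta\mapsto\int_a^bf\eta^\nabla\,\nabla t$
is continuous on $W_0^1$. Hence (ii) and Theorem~\ref{thm:MT} imply (iii).

Suppose that $[t,b]$, with $t<b$, contains no $M$-chain. By
Theorem~\ref{thm:lower}, every $\eta\in\D_M$ vanishes on $[t,b]$. The function
$f(s)=\max\{s-t,0\}$ then satisfies $\int_a^bf\eta^\nabla\,\nabla t=0$ for all
$\eta\in\D_M$. It is not constant on $\T_\kappa$, because $b$ is left-dense. So
(iii) fails.

It remains to prove (i)$\Rightarrow$(ii). Fix $r\ge1$ and put
$r_k=2^k(r+2)$ for $k\ge0$. By Lemma~\ref{lem:density}, it is enough to
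approximate a function $\zeta\in B^{r_0}$ whose derivatives up to order $r_0$
vanish on some $(t,b]$ with $t<b$. Put
$A=\max_{n\le r_0}\|\zeta^{\nabla^n}\|_\infty$. Take an $M$-chain $(t_j)$ in
$[t,b]$, with increments $h_j$ and constant $\delta$.

\emph{Step 1: the construction.} For a large parameter $\Lambda\ge1$ set
\[
x_k=t_{r_k},\qquad\lambda_k=\Lambda m_{r_{k+1}},\qquad
P_k=\prod_{j=1}^{r_k}\Lambda m_jh_j\ge(\Lambda\delta)^{r_k},
\]
and write $F_k=E_{\lambda_k}$. Since $\lambda_k\ge\Lambda m_j$ for
$j\le r_{k+1}$, the first inequality in \eqref{eq:exp} gives
\begin{equation}
\label{eq:gain}
\frac{F_0(x_0)}{F_0(t_0)}\ge P_0,\qquad
\frac{F_k(x_{k+1})}{F_k(x_k)}\ge\frac{P_{k+1}}{P_k}.
\end{equation}
Let $\eta_0=\zeta$. Given $\eta_k\in B^{r_k}$, let
$\eta_{k+1}=\widehat{\eta_k}\in B^{r_{k+1}}$ be the function of
Lemma~\ref{lem:step} with $p=r_k$, $\lambda=\lambda_k$ and $x=x_k$.

\emph{Step 2: decay to the right of $x_k$.} We claim that
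\begin{equation}
\label{eq:ind}
|\eta_k^{\nabla^n}|\le\frac{A\,54^{r_k}}{P_k}\,\lambda_k^n\,
\frac{F_k(x_k)}{F_k}\quad\text{on }(a,x_k],\qquad0\le n\le r_k .
\end{equation}
For $k=0$ the left side vanishes on $(t_0,b]$. On $(a,t_0]$ the claim follows
from \eqref{eq:gain} and $\lambda_0\ge1$. If \eqref{eq:ind} holds for $k$, then
item 2 of Lemma~\ref{lem:step} gives
\begin{equation}
\label{eq:ind2}
|\eta_{k+1}^{\nabla^n}|\le\frac{A\,54^{r_{k+1}}}{P_k}\,\lambda_k^n\,
\frac{F_k(x_k)}{F_k}\quad\text{on }\T,\qquad0\le n\le r_{k+1}.
\end{equation}
For $s\le x_{k+1}$, by \eqref{eq:gain} and \eqref{eq:exp},
\[
\frac{F_k(x_k)}{F_k(s)}
\le\frac{P_k}{P_{k+1}}\,\frac{F_k(x_{k+1})}{F_k(s)}
\le\frac{P_k}{P_{k+1}}\,\frac{F_{k+1}(x_{k+1})}{F_{k+1}(s)} .
\]
As $\lambda_k\le\lambda_{k+1}$, this proves \eqref{eq:ind} for $k+1$.

On $(x_k,b]$ the last factor in \eqref{eq:ind2} is at most $1$. Using
\eqref{eq:mg} with $N=2r_k$, we conclude that
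\begin{equation}
\label{eq:tail}
|\eta_{k+1}^{\nabla^n}|\le A\Lambda^nM_n\,\varepsilon^{r_k}
\quad\text{on }(x_k,b],\qquad0\le n\le r_{k+1},
\end{equation}
where $\varepsilon=54^2G^4/(\Lambda\delta)$. Put
$\gamma=\Lambda^{r+1}M_{r+1}\varepsilon^{r+2}$. Both $\varepsilon$ and $\gamma$
are $O(1/\Lambda)$. From now on $\Lambda$ is so large that
$\varepsilon\le1/2$ and $\gamma\le1$. Then \eqref{eq:tail} yields
\begin{equation}
\label{eq:tail2}
|\eta_{k+1}^{\nabla^r}|\le A\gamma,\qquad
|\eta_{k+1}^{\nabla^{r+1}}|\le A\gamma\qquad\text{on }(x_k,b].
\end{equation}

\emph{Step 3: uniform bounds.} With $K=4G\Lambda$ we have
\begin{equation}
\label{eq:global}
\|\eta_k^{\nabla^n}\|_\infty\le AK^nM_n,\qquad0\le n\le r_k .
\end{equation}
This is clear for $k=0$. Assume it for $k$. On $(x_k,b]$ the bound for
$\eta_{k+1}$ follows from \eqref{eq:tail}. On $(a,x_k]$ it follows from the
first two inequalities of Lemma~\ref{lem:step}, because
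$4\lambda_k\le Km_{r_k}\le Km_j$ for $j>r_k$.

The same induction, with \eqref{eq:tail2} in place of \eqref{eq:tail}, gives
$\|\eta_k^{\nabla^{r+1}}\|_\infty\le A$ for all $k$. Let
$d_k=\|(\eta_k-\zeta)^{\nabla^r}\|_\infty$, so that $d_0=0$. Use the third
inequality of Lemma~\ref{lem:step} on $(a,x_k]$. Use \eqref{eq:tail2} on
$(x_k,b]$, where $\zeta^{\nabla^r}=0$. We obtain
\[
d_{k+1}\le\max\Bigl\{d_k+\frac{Ar_k}{2\lambda_k},\ A\gamma\Bigr\}.
\]
Since $r_k/m_{2r_k}\le\sum_{r_k<n\le2r_k}1/m_n$, it follows from
\eqref{eq:carleman} that
\begin{equation}
\label{eq:close}
\sup_kd_k\le A\gamma+\frac A{2\Lambda}\sum_{n\ge1}\frac1{m_n}=O(1/\Lambda).
\end{equation}

\emph{Step 4: the limit.} Fix $\Lambda$. By \eqref{eq:global}, for each $n$ the
functions $\eta_k^{\nabla^n}$ with $r_k>n$ are uniformly bounded and uniformly
Lipschitz. Along a diagonal subsequence they converge uniformly, for every $n$,
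to functions $f_n$ with $f_n=If_{n+1}$. Thus $\eta=f_0$ belongs to every $B^n$
and satisfies $\|\eta^{\nabla^n}\|_\infty\le AK^nM_n$ for all $n$.

We have $x_k<b$, and every neighborhood of $b$ has positive measure. By
continuity, \eqref{eq:tail} therefore holds at the point $b$ when $n<r_{k+1}$.
Letting $k\to\infty$ gives $\eta^{\nabla^n}(b)=0$ for all $n$. Hence
$\eta\in\D_M$. By \eqref{eq:close}, $\|\eta-\zeta\|_r=O(1/\Lambda)$, and
$\Lambda$ can be taken arbitrarily large. \qed
\end{proof}

\begin{remark}[higher-order problems]
Under $(H)$, \cite[Lemma~11]{MT} shows that $\eta^{\rho^{r-i}\nabla^i}$ is a
constant multiple of $\eta^{\nabla^i}\circ\rho^{r-i}$. So, for continuous
$f_0,\dots,f_r$, the functional
\[
\eta\mapsto\int_a^b\sum_{i=0}^rf_i\,\eta^{\rho^{r-i}\nabla^i}\,\nabla t
\]
is continuous for the norm of $W_0^r$. Whenever (ii) holds, the hypothesis of
the higher-order fundamental lemma \cite[Lemma~16]{MT} therefore needs to be
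checked only on $\D_M$, whatever the order $r$. The same is true for the
unshifted functional $\int_a^b\sum f_i\eta^{\nabla^i}\nabla t$, without $(H)$.
\end{remark}

\begin{remark}
When (i) fails, variations from $\D_M$ do not detect the Euler--Lagrange
equation. Let $f$ be as in the proof of (iii)$\Rightarrow$(i). Then $y=If$
minimizes $\int_a^b(y^\nabla)^2\,\nabla t$ over $y+\D_M$, although $y^\nabla$
is not constant.
\end{remark}


\subsection{Explicit criteria}
\label{sub:ex}

Let $0<d\le1$. The time scale $\T$ is \emph{Ahlfors $d$-regular} if it carries
a Borel measure $\omega$ such that, for some $c,C>0$,
\[
c\,\varepsilon^d\le\omega((x-\varepsilon,x+\varepsilon))\le C\varepsilon^d,
\qquad x\in\T,\quad0<\varepsilon\le b-a .
\]
Such a time scale has no isolated points, so $b$ is left-dense. The next result
requires no growth condition on the weight.

\begin{theorem}
\label{thm:regular}
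Let $M$ be any weight. Assume either that $\T$ is Ahlfors $d$-regular, or that
$d=1$ and $[t,b]$ has positive Lebesgue measure for every $t<b$ in $\T$, with
$b$ left-dense. If
\[
\sum_{n\ge1}m_n^{-d}<\infty,
\]
then $\D_M$ is dense in every $W_0^r$, and so is sufficient. If the series
diverges, then $\D_M=\{0\}$.
\end{theorem}

\begin{proof}
Suppose that the series converges. We first pass to a smaller weight of
moderate growth. Put
\[
\widetilde m_n=\min_{j\le n}\,m_j(n/j)^{2/d}.
\]
This sequence is nondecreasing, $1\le\widetilde m_n\le m_n$, and
$\widetilde m_{2n}\le2^{2/d}\widetilde m_n$. Since
$j^2m_j^{-d}\le2\sum_{i\le j}i\,m_i^{-d}$, we have
\[
\sum_n\widetilde m_n^{-d}\le2\sum_nn^{-2}\sum_{i\le n}i\,m_i^{-d}
\le4\sum_im_i^{-d}<\infty .
\]
In the second case of the theorem let $\omega$ be Lebesgue measure on $\T$. In
both cases $\omega$ has no atoms, $\omega((s,t])\le C(t-s)^d$ for $s<t$ in
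$\T$, and $\omega((t,b])>0$ for $t<b$.

Given $t_0<b$, choose $\beta>0$ with
$\beta\sum\widetilde m_n^{-d}<\omega((t_0,b])$. Let $t_n$ be the least real
number such that $\omega((t_{n-1},t_n])=\beta\widetilde m_n^{-d}$. Then
$t_n\in\T$ and $\widetilde m_n(t_n-t_{n-1})\ge(\beta/C)^{1/d}$. So $(t_n)$ is
an $\widetilde M$-chain. By Theorem~\ref{thm:main}, the subspace
$\D_{\widetilde M}$ of $\D_M$ is dense in every $W_0^r$.

Conversely, suppose that $\D_M\ne\{0\}$. By Theorem~\ref{thm:lower} there is an
$M$-chain $(t_j)$. If $d=1$, the series converges by \eqref{eq:carleman}. It
remains to treat the $d$-regular case. For $\ell=2^k$, $k\ge0$, put
\[
u_k=\omega((t_{\ell-1},t_{2\ell-1}))+2^{-k},
\]
so that $\sum u_k<\infty$. Suppose that $i\ge2$ of the increments
$h_\ell,\dots,h_{2\ell-1}$ are at least $h$. The open balls of radius $h/2$
centered at the right endpoints of the first $i-1$ of them are disjoint and lie
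in $(t_{\ell-1},t_{2\ell-1})$. Hence $(i-1)c(h/2)^d\le u_k$. Apply this to the
$i$th largest increment for $i=2,\dots,\ell$, and bound the largest by $b-a$.
Since $1/u_k\le\ell$ and $\ell!\ge(\ell/e)^\ell$, we get
\[
\prod_{j=\ell}^{2\ell-1}h_j^d
\le(b-a)^d\frac{(2^du_k/c)^{\ell-1}}{(\ell-1)!}
\le\Bigl(\frac{C_1u_k}{\ell}\Bigr)^{\ell},
\]
with $C_1$ independent of $k$.

Now take $n=2^{k+1}-1$ and $\alpha_i=2^i/n$ for $0\le i\le k$. These numbers
add up to $1$, and $\alpha_i\le2^{i-k}$, so $\sum_i(k-i)\alpha_i\le2$. By
\eqref{eq:chain} and the inequality between the geometric and arithmetic means,
\[
\delta^dm_n^{-d}\le(h_1\cdots h_n)^{d/n}
\le C_1\prod_{i=0}^k(2^{-i}u_i)^{\alpha_i}
\le4C_1\,2^{-k}\sum_{i=0}^k2^{i-k}u_i .
\]
It follows that $\sum_k2^km_{2^{k+1}-1}^{-d}<\infty$. Since $(m_n)$ is
nondecreasing, $\sum m_n^{-d}<\infty$. \qed
\end{proof}

\begin{corollary}[the Cantor set]
\label{cor:cantor}
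Let $\T$ be the middle-third Cantor set. The Gevrey variations of index $s$ are
sufficient if $s>\log3/\log2$. If $s\le\log3/\log2$, the only such variation is
zero.
\end{corollary}

\begin{proof}
The Cantor set is $d$-regular with $d=\log2/\log3$, and $\sum n^{-sd}$
converges exactly when $sd>1$. \qed
\end{proof}

\begin{remark}
The criterion cannot be expressed through the lengths of the gaps alone. List
the gap lengths of the Cantor set as $h_1\ge h_2\ge\cdots$, so that
$h_j\ge j^{-1/d}/3$ with $d=\log2/\log3$. The time scale
$\{0,h_1,h_1+h_2,\dots\}\cup\{1\}$ has the same gaps in another order. Every
tail of this sequence is an $M$-chain for $m_n=n^{1/d}$. By
Theorem~\ref{thm:main}, the critical Gevrey index $1/d$ is sufficient on this
time scale, although it is not on the Cantor set.

Note also that condition (i) involves $\T$ only near $b$. For the delta
derivative, the reflection $t\mapsto-t$ gives the same results with the roles
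of the two endpoints exchanged.
\end{remark}

We finish with the $q$-calculus. The time scale below satisfies $\rho(t)=qt$
for $t>a$, which is $(H)$ with $a_1=q$. The threshold has the same exponent as
the coefficients $a_1^{-n(n-1)/2}$ of the Euler--Lagrange equation in
\cite[Theorem~17]{MT}.

\begin{corollary}[the $q$-calculus]
\label{cor:q}
Let $q>1$, $\T=\{-q^{-k}:k\in\mathbb N_0\}\cup\{0\}$, and let $M$ be any
weight. If there is $\delta>0$ such that
\[
M_n\ge\delta^nq^{n(n-1)/2}\qquad\text{for all }n,
\]
then $\D_M$ is dense in every $W_0^r$. Otherwise $\D_M=\{0\}$. In particular,
every Gevrey variation is zero.
\end{corollary}

\begin{proof}
Write $s_k=-q^{-k}$. Any increasing sequence $(t_j)$ in $\T$ satisfies
$t_{j-1}\ge s_{j-1}$, so $h_j\le q^{-(j-1)}$. If $\D_M\ne\{0\}$, then
Theorem~\ref{thm:lower} and \eqref{eq:chain} give the stated inequality.

Conversely, assume the inequality, and let $\eta$ be the indicator function of
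$\{s_k\}$, $k\ge1$. Then $\eta\in\D$, and $\eta^{\nabla^n}$ is supported in
$\{s_k,\dots,s_{k+n}\}$. Since $\nu(s_j)=(q-1)q^{-j}$ decreases with $j$,
\[
\|\eta^{\nabla^n}\|_\infty\le\prod_{i=1}^n\frac2{\nu(s_{k+i})}
=\Bigl(\frac{2q^{k+1}}{q-1}\Bigr)^nq^{n(n-1)/2}.
\]
Hence $\eta\in\D_M$. By item 2 of Lemma~\ref{lem:density}, these indicator
functions span a dense subspace of every $W_0^r$. \qed
\end{proof}


\end{document}
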